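# Local Graph Limits Beyond the Diameter: Training Graphs of Size Polynomial in the Depth Suffice for Stable GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local graph limits explain why a graph neural network (GNN) can be trained on small graphs and used on a large one. The usual argument matches entire $L$-hop neighborhoods, so it needs training graphs whose size is exponential in the depth $L$. We prove that polynomial size is enough. The result covers GCN and mean-aggregation GraphSAGE, with or without neighborhood sampling, and measures stability by the usual product $\Lambda$ of weight norms.

On sparse graphon models and typed configuration models, the expected loss on an $n$-node graph is within $O(\Lambda L^2n^{-1/6})$ of the loss on the limit. This holds at any width and for nonsmooth activations. The depth may be a power of $n$, far beyond the diameter of the graph. On random regular graphs we determine the worst-case error up to logarithms, which shows that $\tilde\Theta(\Lambda^2L^2/\epsilon^2)$ nodes are necessary and sufficient for accuracy $\epsilon$. For max aggregation, exponential size is unavoidable.

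## 1 Introduction

Alimohammadi, Ruiz and Saberi [1] proposed to analyze GNN training by regarding a large sparse graph as a local limit. They show that if small training graphs converge to that limit, then above some size $N_\epsilon$, training on them reaches an $\epsilon$-stationary point of the limit loss. The practical content of this statement lies in the size of $N_\epsilon$, which their convergence assumption leaves unspecified.

The standard way to quantify local convergence is to couple the receptive field of a node with the corresponding ball in the limit. For an $L$-layer network on a $d$-regular graph, that ball has more than $(d-1)^L$ nodes. The coupling therefore stops working at depth of order $\log n$. At larger depths a node receives messages from the whole training graph along many overlapping paths, and its receptive field bears no resemblance to a tree.

We show that the limit nevertheless continues to describe the network. For normalized aggregation on standard sparse random graphs, $N_\epsilon$ is polynomial in the depth and the stability constant.

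The proof has two steps. First, we work on the limit. Changing everything behind an edge moves an embedding by at most twice the probability that a random walk crosses that edge. In a branching limit these effects are independent and add in squares, so a few random walks nearly determine the embedding.

This independence fails on a finite graph. In the second step we use the resulting predictor there as a *trial solution*. The statement that it nearly satisfies one layer of the network involves only polynomially many nodes, so it transfers from the limit to the graph. Stability then forces the true embeddings to stay close to the trial solution.

**Summary.** Our contributions are:

- A bound on the transfer error between any random graph and any branching limit, using only explorations of polynomial size (Theorem 5.1).
- Polynomial bounds on $N_\epsilon$ for sparse graphons, including block models, and for typed configuration models (Corollary 5.3).
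- The optimal order of $N_\epsilon$ on regular graphs, up to logarithms, and an exponential lower bound for max aggregation (Theorem 5.4 and Proposition 5.5).
- A quantitative version of the training guarantee of [1], with a sampler that builds the training graphs from the input graph (Corollary 5.6).

## 2 Related Work

**Transferability of GNNs.** Quantitative bounds for graphons and related models [2, 3] need degrees that grow with the graph. Le and Jegelka [4] treat some sparse graphs by discretizing an operator under regularity assumptions. The closest results to ours use local limits: [1] for training, [5] for graph filters, and [6] for combinatorial optimization. Baranwal [7] studies how the accuracy of a particular classifier on sparse block models depends on depth. To our knowledge, no earlier result gives a transfer error polynomial in the depth for general nonlinear GNNs on random graphs of constant average degree.

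**Dynamics on sparse random graphs.** Local convergence of interacting processes is known on fixed time horizons [8]. Longer horizons have been reached for special dynamics, such as the voter model, through duality [9], and for recursions on directed graphs under contraction assumptions [10]. Our graphs are undirected, so messages return to their senders. Our layers are nonlinear and need not contract.

**Tools.** We use the random graph models of [11, 12] and the Efron–Stein inequality [13]. The influence bound is a form of Dobrushin's comparison argument [14], and the estimate for unvisited edges is Good's missing-mass calculation [15]. Passing from a small residual to a small error is the consistency and stability principle of numerical analysis. Random-walk neighborhoods are used in PinSage [16], and rewiring to build small graphs with given local statistics appears in [17].

## 3 Stable Sampling-Based GNNs

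### 3.1 Preliminaries

Each node $v$ has numbered *ports* $1,\dots,d_v$, one for each edge end. Port $j$ leads to a node $v[j]$, which it enters through an *entry port*, and that entry port leads back. Loops and multiple edges are allowed. We set $v[0]=v$.

The *mark* $m_v$ takes values in a standard Borel space. It records the input features, the label, any private random seeds, the degree, and a *type* for each port. A GNN of depth $L\ge1$ computes

$$
h_v^0=\phi_0(m_v),\qquad
h_v^\ell=\phi_\ell\big(m_v;\,h^{\ell-1}_{v[0]},\dots,h^{\ell-1}_{v[d_v]}\big),\quad 1\le\ell\le L .
$$

Its loss on a random finite graph $G$ is

$$
\mathcal L(G)=\mathbb E\,\psi(m_o,h_o^L),
$$

where $o$ is a uniform node and $\psi$ takes values in $[0,1]$. The expectation includes the randomness of $G$. All maps are measurable.

### 3.2 A General Framework

**Definition 3.1 (Stable GNN).** A GNN is *stable with constant* $\Lambda\ge1$ if the following hold.

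1. Embeddings lie in the unit ball of a separable Hilbert space.
2. For every layer $\ell\geq1$ and mark $m$ of degree $d$, there is a probability vector $p_\ell(m,\cdot)$ on $\{0,\dots,d\}$ such that
$$
\|\phi_\ell(m;a)-\phi_\ell(m;b)\|\le\sum_{j=0}^dp_\ell(m,j)\,\|a_j-b_j\| .
$$
3. The loss $\psi$ is $\Lambda$-Lipschitz in the embedding.

It has *mean aggregation* if $\phi_\ell$ depends only on the node's features, its own embedding and the mean of its neighbors' embeddings, with $p_\ell(m,0)=\alpha_\ell$ and $p_\ell(m,j)=(1-\alpha_\ell)/d$ for $j\ge1$.

The definition places the growth caused by the weights in $\Lambda$. Consider a GraphSAGE layer
$$
\mathrm{ReLU}\big(W_\ell h_v+W'_\ell\operatorname{mean}_j h_{v[j]}+b_\ell\big),
$$
and put $\lambda_\ell=\|W_\ell\|+\|W_\ell'\|$. Suppose layer $\ell$ has embeddings of norm at most $R_\ell$ and the loss is 1-Lipschitz. Multiplying layer $\ell$ by $\lambda_{\ell+1}\cdots\lambda_L/\Lambda$ gives a stable network with
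$$
\Lambda=\max\Big\{1,\ \max_\ell R_\ell\,\lambda_{\ell+1}\cdots\lambda_L\Big\}.
$$

Neighborhood sampling fits the definition by spreading the neighbor weights over the ports selected by the node's seed. Attention with scores computed from the marks fits as well, as does feeding the input features into every layer. A symmetrically normalized GCN becomes an average over neighbors in the variables $h_v/\sqrt{d_v}$. When degrees are at most $\Delta$, this change of variables costs a factor $\sqrt\Delta$ in $\Lambda$.

## 4 Graph Limits and Limit GNNs

### 4.1 Branching Limits

**Definition 4.1.** A *branching limit* $\mu$ consists of a law for the root mark and, for each port type $t$, a law $\nu_t$ for a mark with a designated entry port. It generates a rooted tree. Behind every non-entry port of type $t$, we independently attach a node drawn from $\nu_t$. We assume that the expectation of $d+1$ is at most a finite number $D$ under each of these laws.

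The limit GNN runs on this tree, and $\mathcal L(\mu)$ is its expected loss at the root.

We compare a graph with a limit through small samples. An *exploration* starts by reading the mark of the root, which in a finite graph is a uniform node. A port of a node already read is *open* if it has not been chosen or used as an entry port. In each step, the exploration chooses an open port and reads the mark and entry port at its far end. Choices may be adaptive and randomized.

Node identities are not revealed, so the resulting *transcript* is always a tree. In effect, we explore the unfolding of $G$ from its root, that is, its universal cover. A GNN computes the same embeddings on the unfolding as on $G$.

**Definition 4.2.** The distance $\delta_Q(G,\mu)$ is the supremum, over explorations with at most $Q$ steps, of the total variation distance between the transcript on $G$ and the transcript on $\mu$.

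### 4.2 Random Graph Models

In each model below, $G_n$ has $n$ nodes. Constants $c,C>0$ depend only on the model.

**Model 1 (Sparse graphon).** Draw node data $x_1,\dots,x_n$ independently from a law $\pi$. Join $u$ and $v$ independently with probability $\kappa(x_u,x_v)/n$, where $\kappa$ is symmetric and $0\le\kappa\le K\le n$. Order ports uniformly at random. The mark of $v$ lists $x_v$ and the data of its neighbors, and the port from $v$ to $u$ has type $(x_v,x_u)$.

In the limit, the children of a node with data $x$ form a Poisson process of intensity $\kappa(x,y)\pi(dy)$. Thus $D\le K+2$. This model includes Erdős–Rényi graphs and contextual stochastic block models, with features of any dimension.

**Model 2 (Typed configuration model).** There are finitely many port types, with an involution $t\mapsto\bar t$. Draw marks independently from a law $\pi$ with $\mathbb E d^2<\infty$. Writing $d_t$ for the number of ports of type $t$, assume $\mathbb Ed_t=\mathbb Ed_{\bar t}=:\rho_t>0$. Pair ports of type $t$ with ports of type $\bar t$ by a uniform maximal matching. A leftover port leads back to itself.

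In the limit, the root has law $\pi$. The law $\nu_t$ is $\pi$ biased by $d_{\bar t}$, with a uniform entry port of type $\bar t$.

**Model 3 (Regular block model).** Nodes fall into finitely many classes of fixed proportions. A node in class $i$ has exactly $b_{ij}$ ports to class $j$, where $\sum_jb_{ij}=d\ge3$. We take $n$ for which all ports can be paired, and pair them uniformly. Features and labels are independent across nodes, with a law depending on the class. The limit is the $d$-regular tree with the corresponding classes and independent features. One class gives the random $d$-regular graph.

**Obtaining training graphs.** Breadth-first samples need not converge to these limits. For example, a finite subtree of the 3-regular tree has average degree below two. When port types are observed, we can instead rewire a sample.

> **Algorithm 1: Training on rewired samples.** At each step, repeat the following $b$ times: draw $n$ previously unused nodes of the input graph, keep their marks, and match their ports afresh as in Model 2. Take a gradient step on the loss averaged over all nodes of these $b$ graphs.

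If the input graph follows Model 2 and has enough nodes, these samples are independent copies of $G_n$. The algorithm does not need to know $\pi$.

## 5 Convergence of Deep GNNs

Our main theorem replaces agreement of $L$-hop balls by agreement of small explorations.

**Theorem 5.1.** *Let $\mu$ be a branching limit and $G$ any random finite marked graph. Consider a stable GNN of depth $L$ and constant $\Lambda$. For an integer $k\ge1$, put*
$$
\eta=L\sqrt{2D/k}+\delta_{3kL}(G,\mu).
$$
*Then:*

1. $|\mathcal L(G)-\mathcal L(\mu)|\le6\Lambda L\eta$.
2. *There is a function $Z$ of the transcript of $k$ random walks of length at most $L$ from the root, depending only on the network and $\mu$, such that $\mathbb E_G\|h_o^L-Z\|\le4L\eta$.*

Small explorations of our random graphs are close to those of their limits.

**Proposition 5.2.** *In Models 1 and 2, $\delta_Q(G_n,\mu)\le CQ/\sqrt n$ for all $Q\ge1$.*

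Taking $k=\lceil n^{1/3}\rceil$ gives the following. Here $N_\epsilon$ denotes the smallest size from which on the transfer error is at most $\epsilon$ for every network in the class considered.

**Corollary 5.3.** *In Models 1 and 2, every stable GNN satisfies*
$$
|\mathcal L(G_n)-\mathcal L(\mu)|\le C\Lambda L^2n^{-1/6}.
$$
*Hence $N_\epsilon=O(L^{12}\Lambda^6/\epsilon^6)$.*

The bound involves neither the width nor the number of parameters. It therefore applies to model selection across architectures: within any family with common $L$ and $\Lambda$, a network that is $\epsilon$-optimal for $\mathcal L(G_n)$ is $3\epsilon$-optimal for the limit once $n\geq N_\epsilon$.

We do not claim that these exponents are sharp. For regular graphs we can identify the right ones.

**Theorem 5.4.**

1. *In Model 3, every stable GNN with mean aggregation satisfies*
$$
|\mathcal L(G_n)-\mathcal L(\mu)|\le C\,\frac{\Lambda L(\log n)^{3/2}}{\sqrt n}.
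$$
2. *Consider the random $d$-regular graph with uniform $\pm1$ features and $n$ sufficiently large. If $\Lambda\ge1$ and $240\log n\le L\le\sqrt{n\log n}/\Lambda$, some stable GNN with mean aggregation and width one satisfies*
$$
\mathcal L(G_n)-\mathcal L(\mu)\ge c\,\frac{\Lambda L}{\sqrt{n\log n}}.
$$

Consequently, for $\epsilon\le c$ and $L\ge C\log(\Lambda L/\epsilon)$, mean aggregation on random regular graphs has
$$
N_\epsilon=\tilde\Theta(\Lambda^2L^2/\epsilon^2).
$$
When $\Lambda$ is bounded, the limit remains accurate up to depth about $\sqrt n$, although the diameter is only $O(\log n)$.

The lower bound also shows that the dependence on $\Lambda$ is necessary. The choice of aggregator matters as well.

**Proposition 5.5.** *On random $d$-regular graphs with features uniform on $[0,1]$, whenever $8n\le(d-1)^L$, some depth-$L$ GNN with max aggregation has $\mathcal L(\mu)-\mathcal L(G_n)>1/2$. Its embeddings lie in $[0,1]$, and its layers and loss are 1-Lipschitz in the supremum norm.*

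Finally, we return to training. Let $\mathcal L(W;\cdot)$ denote the loss with parameters $W\in\mathbb R^p$. We use the smoothness assumption of [1].

**Corollary 5.6.** *Suppose the network is stable with constant $\Lambda$ for every $W$. Suppose also that the loss at every node is $\Gamma$-Lipschitz in $W$ and has a $\Gamma$-Lipschitz gradient. Choose $n$ so that the transfer error is at most $\epsilon^2/(24\Gamma)$ for all $W$.*

*Run gradient descent with step $1/\Gamma$, averaging each gradient over $b=\lceil3\Gamma^2/\epsilon^2\rceil$ fresh copies of $G_n$. After $T=\lceil6\Gamma/\epsilon^2\rceil$ steps,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t;\mu)\|^2\le\epsilon^2 .
$$

In Models 1 and 2, and in Model 3 with mean aggregation, the required $n$ is polynomial in $L,\Lambda,\Gamma$ and $1/\epsilon$. In Model 2, Algorithm 1 implements this procedure from the input graph.

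## 6 Conclusion and Future Steps

For stable GNNs on the random graphs studied here, the required training size depends polynomially on depth and stability, even though the receptive field grows exponentially.

Three questions remain. We do not know whether the rate $\Lambda L/\sqrt n$ holds, up to logarithms, in Models 1 and 2. Preferential attachment graphs have branching limits, but applying our method to them requires a quantitative estimate like Proposition 5.2 and control of their heavy-tailed degrees. Finally, our influence bound does not cover networks that are stable only in the global Euclidean norm, such as those with unitary propagation.

## A Proof of Theorem 5.1

We use the Efron–Stein inequality [13] in the following form. Let $f$ be a bounded Hilbert-valued function of independent variables, and let $f^{(a)}$ be its value after variable $a$ is resampled. Then
$$
\mathbb E\|f-\mathbb Ef\|^2\le\tfrac12\sum_a\mathbb E\|f-f^{(a)}\|^2 .
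$$
This follows by summing the scalar inequality over an orthonormal basis.

Throughout this appendix we work on trees, either the limit or the unfolding of $G$. A *walk from $(v,\ell)$* chooses $j$ with probability $p_\ell(m_v,j)$, moves to $(v[j],\ell-1)$, and continues until it reaches layer zero.

**Lemma A.1.** *Replace the subtree behind a port $a$ by any other subtree. If $v$ is not behind $a$, then $h_v^\ell$ changes by at most $2H(v,\ell)$, where $H(v,\ell)$ is the probability that a walk from $(v,\ell)$ crosses $a$. This probability does not depend on the subtree behind $a$.*

*Proof.* The walk uses no mark behind $a$ before it first crosses $a$, which proves the last claim.

The bound follows by induction on $\ell$. At layer zero, both the change and $H$ vanish. At layer $\ell$, apply Definition 3.1. The input through $a$, if $a$ is a port of $v$, changes by at most 2. Every other input $j$ changes by at most $2H(v[j],\ell-1)$. The average of these bounds under $p_\ell(m_v,\cdot)$ is $2H(v,\ell)$. ∎

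**The trial solution.** Run a *main walk* $X_L=o,X_{L-1},\dots,X_0$ from $(o,L)$. Let $J_\ell$ be its choice at layer $\ell$, so that $X_{\ell-1}=X_\ell[J_\ell]$. For each $\ell$, run $k$ further independent walks from $(X_\ell,\ell)$, which we call *probes*.

Let $\mathcal S_\ell$ be the transcript of the prefix $X_L,\dots,X_\ell$ together with the probes from $(X_\ell,\ell)$. It does not include the probes of other layers.

Complete $\mathcal S_\ell$ by attaching independent subtrees at its open ports, according to the laws $\nu_t$. On this completion define

- $Z_\ell$, the expectation of $h^\ell_{X_\ell}$;
- $Y_{\ell,j}$, the expectation of $h^{\ell-1}_{X_\ell[j]}$, for $\ell\ge1$ and $0\le j\le d_{X_\ell}$.

These vectors lie in the unit ball and are functions of the transcript alone. They are therefore defined on $G$ as well as on $\mu$. On $\mu$, they are the conditional expectations given $\mathcal S_\ell$.

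Set $\sigma=L\sqrt{2D/k}$.

**Lemma A.2.** *For $1\le\ell\le L$, writing $p_j=p_\ell(m_{X_\ell},j)$,*
$$
\mathbb E_\mu\sum_jp_j\big\|h^{\ell-1}_{X_\ell[j]}-Y_{\ell,j}\big\|\le\sigma .
$$

*Proof.* Condition on the transcript of the prefix. This determines $d_{X_\ell}$ and the weights $p_j$. Fix $j$ with $p_j>0$.

Call a port *eligible* if it points away from the root and was not crossed by the prefix. For an eligible port $a$, let $H_j(a)$ be the probability, given the tree, that a probe crosses $a$ when its first choice is conditioned to be $j$. A probe takes at most $L$ steps, so
$$
\sum_aH_j(a)\le L .
$$

Every open port of $\mathcal S_\ell$ is eligible. Given $\mathcal S_\ell$, the subtrees behind the open ports are independent. Resampling the subtree behind an open port $a$ changes $h^{\ell-1}_{X_\ell[j]}$ by at most $2H_j(a)$. If $a$ is port $j$ of $X_\ell$, this holds because $H_j(a)=1$. Otherwise it follows from Lemma A.1. Efron–Stein gives
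$$
\mathbb E_\mu\Big[\big\|h^{\ell-1}_{X_\ell[j]}-Y_{\ell,j}\big\|^2\,\Big|\,\mathcal S_\ell\Big]
\le2\,\mathbb E_\mu\Big[\sum_{a\text{ open}}H_j(a)^2\,\Big|\,\mathcal S_\ell\Big].
$$

Now condition on the whole tree and the prefix. Each probe crosses $a$ with probability at least $p_jH_j(a)$. Hence $a$ is open with probability at most $(1-p_jH_j(a))^k$. Since $x(1-x)^k\le1/k$ on $[0,1]$,
$$
\sum_aH_j(a)^2\big(1-p_jH_j(a)\big)^k
\le\frac1{kp_j}\sum_aH_j(a)\le\frac L{kp_j}.
$$
Multiply by $p_j$, sum over $j$, and average over the prefix:
$$
\mathbb E_\mu\sum_jp_j\big\|h^{\ell-1}_{X_\ell[j]}-Y_{\ell,j}\big\|^2
\le\frac{2L}k\,\mathbb E_\mu(d_{X_\ell}+1).
$$

The prefix reads at most $L$ nodes. For each of them, the conditional expectation of $d+1$ just before it is read is at most $D$. Thus $\mathbb E_\mu(d_{X_\ell}+1)\le LD$, and Cauchy–Schwarz completes the proof. ∎

**The residual on the limit.** Write
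$$
\Phi_\ell=\phi_\ell\big(m_{X_\ell};(Y_{\ell,j})_j\big).
$$
Stability and Lemma A.2 give $\mathbb E_\mu\|h^\ell_{X_\ell}-\Phi_\ell\|\le\sigma$. Since $\Phi_\ell$ is a function of $\mathcal S_\ell$, conditional Jensen gives
$$
\mathbb E_\mu\|Z_\ell-\Phi_\ell\|\le\sigma,
\qquad
\mathbb E_\mu\|h^\ell_{X_\ell}-Z_\ell\|\le2\sigma. \tag{1}
$$
The second inequality also holds at $\ell=0$, since $Z_0=h^0_{X_0}$.

Define the residual
$$
R_\ell=\|\Phi_\ell-Z_\ell\|+\|Z_{\ell-1}-Y_{\ell,J_\ell}\|\in[0,4].
$$
Given the tree and $\mathcal S_\ell$, the choice $J_\ell$ has law $(p_j)_j$. Lemma A.2 therefore says that
$$
\mathbb E_\mu\|h^{\ell-1}_{X_{\ell-1}}-Y_{\ell,J_\ell}\|\le\sigma.
$$
Combining this with (1) at layers $\ell$ and $\ell-1$ yields $\mathbb E_\mu R_\ell\le4\sigma$.

**The residual on the graph.** The variable $R_\ell$ is determined by a prefix of the main walk and two batches of probes. These form an exploration with at most $(2k+1)L\le3kL$ steps. With $\delta=\delta_{3kL}(G,\mu)$, we conclude that
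$$
\mathbb E_GR_\ell\le4\sigma+4\delta=4\eta. \tag{2}
$$

**From residual to error.** Let $e_\ell=\mathbb E_G\|h^\ell_{X_\ell}-Z_\ell\|$, so that $e_0=0$. Stability holds on every graph and gives
$$
\|h^\ell_{X_\ell}-Z_\ell\|
\le\|\Phi_\ell-Z_\ell\|+\sum_jp_j\big\|h^{\ell-1}_{X_\ell[j]}-Y_{\ell,j}\big\| .
$$
The expectation of the last sum is
$$
\mathbb E_G\|h^{\ell-1}_{X_{\ell-1}}-Y_{\ell,J_\ell}\|
\le e_{\ell-1}+\mathbb E_G\|Z_{\ell-1}-Y_{\ell,J_\ell}\| .
$$
Thus $e_\ell\le e_{\ell-1}+\mathbb E_GR_\ell$, and (2) gives $e_L\le4L\eta$. This proves part 2 with $Z=Z_L$.

Finally, $\psi(m_o,Z_L)$ is a $[0,1]$-valued function of an exploration with at most $kL$ steps. Its expectations on $G$ and $\mu$ differ by at most $\delta$. Using (1),
$$
|\mathcal L(G)-\mathcal L(\mu)|\le\Lambda e_L+\delta+2\Lambda\sigma\le6\Lambda L\eta. \qquad\blacksquare
$$

## B Proof of Proposition 5.2

By conditioning on its private randomness, we may assume that the exploration is deterministic. We show in both models that
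$$
\delta_Q\le C\big(Q^2/n+Q/\sqrt n\big).
$$
This suffices because $\delta_Q\le1$.

**Model 1.** We couple the two explorations one step at a time. Call a node *named* if it is the root or a neighbor of a node already read. Suppose the transcripts agree so far, no cycle has appeared, and $s$ nodes are named.

Given this history, the data of the unnamed nodes are independent. Their common law $\pi'$ is obtained by tilting $\pi$ by
$$
\prod_{u\text{ read}}\big(1-\kappa(x_u,\cdot)/n\big).
$$
Its density with respect to $\pi$ is at least $1-sK/n$, so $\|\pi'-\pi\|_1\le2sK/n$.

The next node to be read has known data $x$. The probability that it has an edge to a named node other than its parent is at most $sK/n$.

Each of the $n-s$ unnamed nodes independently contributes a neighbor with intensity $\kappa(x,y)\pi'(dy)/n$. Replacing each contribution by a Poisson process with the same intensity costs at most $(K/n)^2$ in total variation. The resulting total intensity differs from $\kappa(x,y)\pi(dy)$ by mass at most $K(s+2sK)/n$. Poisson processes can be coupled with failure probability at most this difference.

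Thus each step, including the reading of the root's neighbors, fails with probability at most $Cs/n$. Until failure, $s$ equals the corresponding count in the limit, whose expectation is $O(Q)$. Summing over the steps gives $\delta_Q\le CQ^2/n$.

**Model 2.** Consider a limit transcript with $q\le Q$ steps, marks $m_0,\dots,m_q$, and chosen port types $t_1,\dots,t_q$. Its density with respect to $\pi^{\otimes(q+1)}$ and counting measure on entry ports is
$$
\prod_{i=1}^q\rho_{t_i}^{-1}.
$$

We bound its density on $G_n$ from below by counting only realizations on distinct nodes. We may assume $Q^2<n$. Given the root, there are at least $n^q(1-Q^2/n)$ ordered choices of the other nodes.

Let $M_t$ be the larger of the total numbers of ports of types $t$ and $\bar t$. Given all marks, the $q$ specified pairs are all matched with probability at least $\prod_iM_{t_i}^{-1}$. Indeed, $r$ pairs between two distinct types have probability
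$$
\frac1{M_t(M_t-1)\cdots(M_t-r+1)}.
$$
For $t=\bar t$, the same lower bound $M_t^{-r}$ follows from the formula for a uniform maximal matching on $M_t$ points.

Let $s$ be the total number of ports on the $q+1$ specified nodes. The remaining marks are independent, so conditionally on the specified marks,
$$
\mathbb EM_t\le n\rho_t+s+2\sqrt{n\,\mathbb Ed^2}.
$$
By Jensen's inequality and $\log x\le x-1$, the ratio of the two densities is at least
$$
\Big(1-\frac{Q^2}n\Big)\,\mathbb E\prod_i\frac{n\rho_{t_i}}{M_{t_i}}
\ \ge\
1-\frac{Q^2}n-\frac{Q\big(s+2\sqrt{n\,\mathbb Ed^2}\big)}{n\min_t\rho_t}.
$$
The total variation distance is at most the expected shortfall of this ratio below one. Since $\mathbb E_\mu s\le(Q+1)D$, the claim follows. ∎

## C Proofs of Theorem 5.4 and Proposition 5.5

Let $P$ be the neighbor-averaging operator. On a regular graph it is symmetric and doubly stochastic.

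### C.1 The Upper Bound

Condition on the pairing of ports. For a node $v$, let $\mathbb T_v$ be the tree of nonbacktracking paths from $v$, with root $o$. Give each path the class of its endpoint. This is the limit tree for the class of $v$.

Let $U_v$ consist of the paths that are strictly shorter than every other such path with the same endpoint. Define features $\xi^v$ on $\mathbb T_v$ as follows. A path in $U_v$ receives the features of its endpoint in $G_n$. Every other path receives fresh independent features for its class.

The paths in $U_v$ have distinct endpoints. Therefore $\xi^v$ has exactly the product law of the limit. Also $o\in U_v$.

Let $f_a^\ell(\xi)$ be the embedding at position $a$ of the tree with features $\xi$, and put
$$
e_\ell(v)=\mathbb E\|h_v^\ell-f_o^\ell(\xi^v)\|.
$$
The expectation is over features, and $e_0(v)=0$.

**Influence of one position.** Changing the features at $a$ changes $f_z^\ell$ by at most
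$$
2(d-1)^{-\operatorname{dist}(z,a)}. \tag{3}
$$
This function of $z$ equals 2 at $a$ and is harmonic elsewhere, so the bound follows by induction over the layers.

**Changing the root.** For $u=v[j]$, identify $\mathbb T_u$ with $\mathbb T_v$ rerooted at the corresponding neighbor $o_j$ of $o$. The fields $\xi^u$ and $\xi^v$ agree on $U_u\cap U_v$.

Write $|a|=\operatorname{dist}(o_j,a)$. Let $B_u$ be the set of positions $a$ for which some $b\ne a$ has the same endpoint and $|b|\le|a|+2$. Every position outside $U_u\cap U_v$ belongs to $B_u$.

Both fields have the product law. Hence $f_{o_j}^\ell(\xi^u)$ and $f_{o_j}^\ell(\xi^v)$ have the same conditional expectation given the features on $U_u\cap U_v$. Applying Efron–Stein and (3) to each gives
$$
\mathbb E\|f_{o_j}^\ell(\xi^u)-f_{o_j}^\ell(\xi^v)\|\le r(u),
\qquad
r(u)^2:=8\sum_{a\in B_u}(d-1)^{-2|a|}.
$$
Stability now yields, as an inequality between functions on the nodes,
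$$
e_\ell\le\alpha_\ell e_{\ell-1}+(1-\alpha_\ell)P(e_{\ell-1}+r).
$$
Averaging over the nodes and then over the pairing, we obtain
$$
|\mathcal L(G_n)-\mathcal L(\mu)|
\le\frac{\Lambda L}n\sum_u\mathbb Er(u). \tag{4}
$$

**Counting collisions.** Index a path by its first port and then by its choices among the $d-1$ non-entry ports. Put $I=\lceil\log_{d-1}n\rceil$.

Fix distinct paths $a,b$ from $u$ with $|a|=i\le I$ and $|b|\le i+2$. Reveal the pairings along both paths. If their endpoints coincide, some newly revealed pairing leads to a node already visited. There are at most $2i+2$ pairings, and each does so with conditional probability at most $C(i+1)/n$.

A union bound over $b$ gives
$$
\mathbb P(a\in B_u)\le C(i+1)^2(d-1)^i/n .
$$
There are $O((d-1)^i)$ paths of length $i$, so
$$
\mathbb Er(u)^2
\le C\sum_{i\le I}\frac{(i+1)^2}n+C\sum_{i>I}(d-1)^{-i}
\le C\frac{\log^3n}n .
$$
Substituting into (4) proves part 1. ∎

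### C.2 The Lower Bound

We use two spectral facts. By Friedman's theorem, proved for the configuration model in [18], the second largest eigenvalue of $P$ on $G_n$ is at most $2\sqrt{d-1}/d+o(1)$ with high probability. On the $d$-regular tree, $\|P\|_{\ell^2\to\ell^2}=2\sqrt{d-1}/d$ [19]. Since $d\ge3$, both bounds are at most $1-\gamma$ for large $n$, with $\gamma=1/20$.

Put $\ell_0=\lfloor L/2\rfloor$ and $s=1/(300\sqrt{\log n})$. Starting from $h^0=0$, define
$$
h^\ell=
\begin{cases}
\operatorname{clip}_{[-1,1]}(Ph^{\ell-1}+sx),&\ell\le\ell_0,\\[2pt]
\tfrac12(I+P)h^{\ell-1},&\ell>\ell_0,
\end{cases}
\qquad
\psi(h)=\min\{1,\Lambda|h|\}.
$$
This network is stable and has mean aggregation. Without clipping, its first $\ell_0$ layers would compute
$$
y^\ell=s\sum_{t<\ell}P^tx .
$$
The assumption on $L$ gives $(1-\gamma/2)^{L-\ell_0}\le n^{-3}$.

**On the finite graph.** Let $\bar x$ be the average feature, and suppose the spectral bound holds. On vectors of mean zero, $\sum_{t<\ell}P^t$ has norm at most $2/\gamma$. Thus $y_v^\ell-s\ell\bar x$ is a linear form in the independent signs whose coefficient vector has norm at most $40s$. Hoeffding's inequality gives
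$$
\mathbb P\big(|y_v^\ell-s\ell\bar x|>1/2\big)\le2n^{-5}.
$$

By the central limit theorem, $1/2\le\sqrt n|\bar x|\le2$ has probability greater than $1/2$ for large $n$. On that event, $\Lambda s\ell_0|\bar x|\le1/300$.

A union bound over $v$ and $\ell$ shows that, with probability at least $1/3$, this event and the spectral bound hold and no clipping occurs. The remaining layers then give
$$
|h_v^L-s\ell_0\bar x|\le n^{-3}\sqrt n
$$
at every node. Therefore
$$
\mathcal L(G_n)\ge\frac13\Big(\frac{\Lambda s\ell_0}{2\sqrt n}-\frac1n\Big). \tag{5}
$$

**On the limit.** Here $\sum_{t<\ell}P^t$ has norm at most $1/\gamma$. Hoeffding's inequality again gives $\mathbb P(|y_o^\ell|>1)\le2n^{-5}$. Also $|y_o^\ell|\le L$. For $\ell\le\ell_0$,
$$
|h^\ell-y^\ell|\le P|h^{\ell-1}-y^{\ell-1}|+(|y^\ell|-1)_+ .
$$
All nodes have the same law, so $\mathbb E|h_o^{\ell_0}-y_o^{\ell_0}|\le2L^2n^{-5}$. The remaining averaging layers do not increase this error.

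Applied to $y^{\ell_0}$, those layers produce at the root a centered linear form with standard deviation at most $sn^{-3}/\gamma\le n^{-3}$. Consequently,
$$
\mathcal L(\mu)\le\Lambda\big(n^{-3}+2L^2n^{-5}\big)\le1/n .
$$
Together with (5), this proves part 2. ∎

### C.3 Max Aggregation

Take
$$
h_v^0=\mathbf 1\{x_v\le1/(4n)\},\qquad
h_v^\ell=\max_{0\le j\le d}h_{v[j]}^{\ell-1},\qquad
\psi(h)=h .
$$
On $G_n$, the probability that any initial embedding is nonzero is at most $1/4$. Hence $\mathcal L(G_n)\le1/4$.

On the tree, the ball of radius $L$ has at least $8n$ nodes. Hence $\mathcal L(\mu)\ge1-e^{-2}>3/4$, which proves Proposition 5.5. ∎

## D Proof of Corollary 5.6

Let
$$
B(W)=\mathcal L(W;G_n)-\mathcal L(W;\mu),\qquad \beta=\epsilon^2/(24\Gamma).
$$
Then $|B|\le\beta$, and $\nabla B$ is $2\Gamma$-Lipschitz. Therefore
$$
-\beta\le B\Big(W-\frac{\nabla B(W)}{2\Gamma}\Big)
\le\beta-\frac{\|\nabla B(W)\|^2}{4\Gamma},
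$$
so $\|\nabla B(W)\|^2\le8\Gamma\beta$ for every $W$.

Let $g_t$ be the gradient used at step $t$. Given $W_t$, it is an average of $b$ independent vectors of norm at most $\Gamma$, with mean $\nabla\mathcal L(W_t;G_n)$. Thus
$$
\mathbb E\|g_t-\nabla\mathcal L(W_t;\mu)\|^2
\le8\Gamma\beta+\Gamma^2/b\le2\epsilon^2/3 .
$$
Smoothness and the step size $1/\Gamma$ give
$$
\mathcal L(W_{t+1};\mu)\le\mathcal L(W_t;\mu)
-\frac{\|\nabla\mathcal L(W_t;\mu)\|^2}{2\Gamma}
+\frac{\|g_t-\nabla\mathcal L(W_t;\mu)\|^2}{2\Gamma}.
$$
Take expectations and sum over $t<T$. Since the loss lies in $[0,1]$,
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t;\mu)\|^2
\le\frac{2\Gamma}T+\frac{2\epsilon^2}3\le\epsilon^2 . \qquad\blacksquare
$$
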